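# Sharp Sparse-versus-Dense Retrieval Error for the Generalized Sparse Hopfield Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the retrieval error $\epsilon_\alpha$ of the $\alpha$-entmax Hopfield model compares with the error $\epsilon_1$ of the dense softmax model on the same memories and query. The main theorem of Wu, Hu, Li, Chen and Liu asserts that $\epsilon_\alpha\le\epsilon_1$ on the storage ball of every memory. We show that this fails, at low temperature, for almost every set of three or more patterns on a sphere, and we prove sharp replacements. **Locally**, whenever the dense iterates lie in an explicit polyhedron around the target, we prove a stronger inequality at every iteration and identify the optimal function that converts dense error into sparse error. **Dynamically**, for patterns of equal norm, we show that approximate dense retrieval forces exact sparse retrieval in finitely many steps, and that this implication holds precisely for $\alpha\ge3/2$. **Unconditionally**, for patterns of norm $m$ and minimum distance $2R$, we prove on the whole storage ball that $\epsilon_\alpha^2\le(2+\sqrt3)\,m\,\epsilon_{\alpha'}$ for all $\alpha>\alpha'\ge1$, and that $\epsilon_\alpha\le\frac{1+\sqrt3}{2}\frac mR\,\epsilon_1$. Both constants are optimal.

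## 1 Introduction

Our goal is to measure, instance by instance, what an associative memory gains when softmax is replaced by a sparse map.

The question comes from the generalized sparse Hopfield model of Wu et al. (2023), which retrieves with $\alpha$-entmax. Their Theorem 3.1 extends Theorem 2.2 of Hu et al. (2023) and asserts that

$$\|\mathcal T_\alpha(x)-\xi_\mu\|\le\|\mathcal T_{\rm Dense}(x)-\xi_\mu\|\qquad\text{for all }x\in S_\mu ,\tag{1.1}$$

where $S_\mu$ is the storage ball of the memory $\xi_\mu$. The explicit error bounds in that theorem are derived through this comparison, and recent work continues to use it (Kim, 2026). The strongest later guarantee known to us is that of Santos et al. (2024, 2025): retrieval is exact once the target's score leads all others by $1/(\alpha-1)$. It does not compare the two models at smaller leads.

We show that (1.1) needs a hypothesis. Under a hypothesis saying that the dense model heads for the correct memory, much more than (1.1) is true. Without it, we find the best constants that remain valid.

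**Contributions.**

- **Retrieval error (Theorem 3.1).** For arbitrary patterns and queries, as long as the dense iterates stay in the *core* of $\xi_\mu$, we strengthen (1.1) to a Pythagorean inequality at every iteration. Within the core radius $h_\mu$, we prove $\epsilon_\alpha\le2h_\mu\,\varphi_\alpha(\epsilon_1/2h_\mu)$ for an explicit function $\varphi_\alpha$. Neither the function nor the radius can be improved in general.
- **Exact retrieval (Theorem 3.2).** For equal norms and $\alpha\ge3/2$, a query that the dense model retrieves approximately through the core is retrieved exactly by the sparse model. This fails for every $\alpha<3/2$.
- **Unconditional comparison (Proposition 3.1 and Theorem 3.3).** We disprove (1.1) and obtain optimal substitutes on all of $S_\mu$ for patterns of equal norm.
- **Exponentially many memories (Proposition 3.2).** With high probability, random memory sets of exponential size have core radii close to the radius of $S_\mu$.

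**Notations.** The distinct memory patterns $\xi_1,\dots,\xi_M\in\mathbb R^d$, $M\ge2$, are the columns of $\Xi$. We put $m=\max_\nu\|\xi_\nu\|$ and $R=\frac12\min_{\nu\ne\lambda}\|\xi_\nu-\xi_\lambda\|$. The storage ball $S_\mu$ is the closed ball of radius $R$ about $\xi_\mu$. The target index is $\mu$, and $v_\nu=\xi_\nu-\xi_\mu$. Unless stated otherwise, the indices $\nu,\lambda$ below range over the *competitors* $\{1,\dots,M\}\setminus\{\mu\}$. Inequalities between vectors are coordinatewise, $[u]_+=\max(u,0)$, and $\mathbf e_i$ is a standard basis vector.

## 2 Background: Dense and Sparse Modern Hopfield Models

**Entmax.** Let $\Psi_\alpha(p)=\frac1{\alpha(\alpha-1)}\sum_{i=1}^M(p_i-p_i^\alpha)$ be the Tsallis entropy, and let $\Psi_1$ be the Shannon entropy. The vector $\alpha\text{-EntMax}(z)$ maximizes $\langle p,z\rangle+\Psi_\alpha(p)$ over the probability simplex. The maximum value $\Psi_\alpha^\star(z)$ is convex in $z$, with continuous gradient $\alpha\text{-EntMax}(z)$.

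For $\alpha=1$ this map is softmax. For $a:=\alpha-1>0$, Peters et al. (2019) show that

$$p_i=[a(z_i-\tau)]_+^{1/a},\tag{2.1}$$

where $\tau$ is the unique normalizing threshold. Hence, for all $\alpha\ge1$ and $z_i\ge z_j$, we have $p_i\ge p_j$ and

$$z_i-z_j\ \ge\ \int_{p_j}^{p_i}u^{\alpha-2}\,du,\qquad\text{with equality if }p_j>0.\tag{2.2}$$

**Energy and Retrieval Dynamics.** At inverse temperature $\beta>0$, the energy and the update rule are

$$\mathcal H_\alpha(x)=\tfrac12\|x\|^2-\beta^{-1}\Psi^\star_\alpha(\beta\Xi^{\mathsf T}x),\qquad \mathcal T_\alpha(x)=\Xi\;\alpha\text{-EntMax}(\beta\Xi^{\mathsf T}x).$$

The map $\mathcal T_1=\mathcal T_{\rm Dense}$ is the model of Ramsauer et al. (2021), and $\mathcal T_2$ is that of Hu et al. (2023). We always compare models at the same $\beta$. For a query $x$, write

$$\epsilon^{(t)}_\alpha=\|\mathcal T_\alpha^{\,t}(x)-\xi_\mu\|,\qquad\epsilon_\alpha=\epsilon_\alpha^{(1)}.$$

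**Margins.** The *gap* of competitor $\nu$ at $x$ is $g_\nu(x)=-\beta\langle v_\nu,x\rangle$. By (2.1),

$$\alpha\text{-EntMax}(\beta\Xi^{\mathsf T}x)=\mathbf e_\mu\iff g_\nu(x)\ge1/a\ \text{ for all }\nu.\tag{2.3}$$

This margin property is due to Blondel et al. (2020). Martins et al. (2023) and Santos et al. (2024) applied it to Hopfield retrieval.

## 3 Sparse versus Dense Retrieval

### 3.1 Core, Retrieval Error and Exact Retrieval

We begin with the reason a hypothesis is needed. Take the patterns $(1,0),(0,1),(0,-1)$, with $\beta=\ln2$ and $x=(\frac12,\frac12)\in S_1$. Sparsemax gives the weights $(\frac12,\frac12,0)$, and softmax gives $(\frac25,\frac25,\frac15)$. For the target $\xi_1$ we get

$$\epsilon_2^2=\tfrac12>\tfrac25=\epsilon_1^2 .$$

This failure is generic.

**Proposition 3.1 (Failure of the Unconditional Ordering).** *Let $d\ge2$, and draw $M\ge3$ patterns independently and uniformly from a sphere centered at the origin. Almost surely, for every $\alpha>1$ and all sufficiently large $\beta$, there are $\mu$ and $x\in S_\mu$ with $\epsilon_1<\epsilon_\alpha=R$.*

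*Proof.* Appendix B.1. ∎

By continuity, (1.1) then also fails at interior points of $S_\mu$.

**The Core of a Memory.** The next definition singles out a region in which the dense dynamics preserve a partial order.

**Definition 3.1 (Core and Core Radius).** Put $b_\nu=\min\{\frac12\|v_\nu\|^2,\ \min_\lambda\langle v_\nu,v_\lambda\rangle\}$, and define

$$C_\mu=\{x:\langle v_\nu,x-\xi_\mu\rangle<b_\nu\text{ for all }\nu\},\qquad h_\mu=\min_\nu\frac{b_\nu}{\|v_\nu\|}.$$

We have $h_\mu>0$ exactly when all angles between the vectors $v_\nu$ are acute. In that case $C_\mu$ contains the open ball of radius $h_\mu$ about $\xi_\mu$.

**Definition 3.2 (Transfer Function).** For $0<\delta\le\frac12$, let $\varphi_\alpha(\delta)$ be the smaller entry of $\alpha\text{-EntMax}(\ln(1-\delta),\ln\delta)$.

For $\alpha>1$ we have $\varphi_\alpha(\delta)<\delta$ on $(0,\frac12)$, and $\varphi_\alpha(\delta)=0$ for $\delta\le1/(1+e^{1/a})$. For example,

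$$\varphi_2(\delta)=\tfrac12\Big[1-\ln\tfrac{1-\delta}\delta\Big]_+.$$

**Retrieval Error.** Our main result does not restrict the pattern norms and does not require $x\in S_\mu$.

**Theorem 3.1 (Retrieval Error).** *Let $\alpha>1$, $\beta>0$, $x\in\mathbb R^d$ and $t\ge1$. Suppose that $\mathcal T_1(x),\dots,\mathcal T_1^{\,t}(x)\in C_\mu$. Then*

$$\big(\epsilon_\alpha^{(t)}\big)^2+\big\|\mathcal T_\alpha^{\,t}(x)-\mathcal T_1^{\,t}(x)\big\|^2\le\big(\epsilon_1^{(t)}\big)^2.\tag{3.1}$$

*If moreover $\epsilon_1^{(t)}<h_\mu$, then*

$$\epsilon_\alpha^{(t)}\le2h_\mu\,\varphi_\alpha\!\left(\frac{\epsilon_1^{(t)}}{2h_\mu}\right).\tag{3.2}$$

*For $M=2$ and $t=1$, (3.2) is an equality, and every value $\epsilon_1\in(0,h_\mu)$ occurs.*

**Corollary 3.1.1 (Equidistant Memories).** *Suppose the patterns have equal norms and equal pairwise distances, as orthonormal patterns do. Then $h_\mu=R$, and (3.1) holds for every $t$ and every $x$ in the Voronoi cell of $\xi_\mu$.*

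*Proof.* Both statements are proved in Appendix B.2. ∎

For one step, the single condition $\epsilon_1<h_\mu$ gives both conclusions. So any dense error bound below $h_\mu$, under any model of query noise, yields a strictly smaller sparse bound. For sparsemax, the sparse error is already zero when $\epsilon_1\le0.53\,h_\mu$.

**Exact Retrieval.** Under iteration the remaining error can vanish altogether. Whether it must do so is decided by a threshold in $\alpha$ that does not depend on $M$, $d$ or $\beta$.

**Theorem 3.2 (From Approximate to Exact Retrieval).** *Let the patterns have equal norms. Suppose that $\mathcal T_1^{\,t}(x)\in C_\mu$ for all $t\ge1$ and that $\liminf_t\epsilon_1^{(t)}<h_\mu$. If $\alpha\ge3/2$, then*

$$\mathcal T_\alpha^{\,t}(x)=\xi_\mu\qquad\text{for all sufficiently large }t,$$

*and $\mathcal T_\alpha$ maps a neighborhood of $\xi_\mu$ to $\xi_\mu$. For every $1<\alpha<3/2$, there is an instance satisfying the hypotheses in which $\xi_\mu$ is not a fixed point of $\mathcal T_\alpha$.*

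**Corollary 3.2.1 (Instance-Wise Memory Capacity).** *Let the patterns have equal norms, and let $\alpha\ge3/2$.*

1. *If $\mathcal T_1$ has a fixed point at distance less than $h_\mu$ from $\xi_\mu$, then $\xi_\mu$ is an attracting fixed point of $\mathcal T_\alpha$.*
2. *If $\mathcal T_1$ maps a ball of radius $r<h_\mu$ about $\xi_\mu$ into itself, then $\mathcal T_\alpha$ reaches $\xi_\mu$ in finitely many steps from every point of that ball.*

*Proof.* Both statements are proved in Appendix B.3. ∎

Unlike (2.3), Theorem 3.2 prescribes no minimum size for the gaps of the initial query. Its corollary compares the storage of the two models on one given memory set.

### 3.2 Unconditional Comparison and Fundamental Limits

We now drop the core hypothesis and allow any two sparsity levels.

**Theorem 3.3 (Optimal Unconditional Comparison).** *Let all patterns have norm $m$. For all $\beta>0$, $\alpha>\alpha'\ge1$ and $x\in S_\mu$,*

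$$\epsilon_\alpha^2\le(2+\sqrt3)\,m\,\epsilon_{\alpha'},\tag{3.3}$$

$$\epsilon_\alpha\le\frac{1+\sqrt3}{2}\,\frac mR\,\epsilon_1.\tag{3.4}$$

*In addition, $\epsilon_\alpha=0$ whenever $\epsilon_1\le 2R^2/\big(m(1+e^{1/a})\big)$.*

*These bounds are sharp for each fixed pair $\alpha>\alpha'\ge1$. Neither $2+\sqrt3$ nor $\frac{1+\sqrt3}2$ can be lowered, and no bound $\epsilon_\alpha/m\le K(\epsilon_{\alpha'}/m)^\theta$ with $\theta>\frac12$ and $K<\infty$ holds over all instances.*

*Proof.* Appendix B.4. ∎

In particular, increasing $\alpha$ can multiply the error by an unbounded factor, but only when $R/m$ is small.

**Remark 3.1 (Equal Norms Are Needed).** Take the scalar patterns $0,-1,2$, with target $0$, $\beta=1$ and $x=-\frac13\ln2$. Then $\epsilon_1=0$, whereas $\epsilon_2=\frac12(1+\frac13\ln2)$.

**Random Memories.** In the random model used for capacity bounds, the core nearly contains the storage ball.

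**Proposition 3.2 (Exponentially Many Memories).** *Let $0<s<\frac14$ and $0<\eta<1$. Draw $M\le\sqrt\eta\,e^{s^2d/4}$ patterns independently and uniformly from the sphere of radius $m$. With probability at least $1-\eta$, the following hold for every $\mu$.*

1. $h_\mu\ge(1-4s)R$.
2. *For all $\alpha>1$, $\beta>0$ and $x$ in the Voronoi cell of $\xi_\mu$, we have $\epsilon_\alpha\le\sqrt{\frac{1+3s}{1-3s}}\;\epsilon_1$.*

*Proof.* Appendix B.5. ∎

**Remark 3.2 (The Radius Is Optimal).** Take $M=3$ and $d$ large in Propositions 3.1 and 3.2. This gives instances with $\epsilon_1<\epsilon_\alpha$ and $\epsilon_1<h_\mu/(1-4s)$, for arbitrarily small $s$. Hence the one-step condition $\epsilon_1<h_\mu$ cannot be relaxed to $\epsilon_1<Kh_\mu$ for any $K>1$, even if one only wants (1.1).

## 4 Conclusion

When dense retrieval proceeds through the core of a memory, sparse retrieval is at least as accurate at every step. Within the core radius, $\varphi_\alpha$ gives the optimal guaranteed gain. For equal norms, approximate dense retrieval implies exact sparse retrieval precisely when $\alpha\ge3/2$. Outside the core, sparsity can increase the error, and Theorem 3.3 gives the optimal constants that limit this loss.

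# Supplementary Material

## A Related Works and Limitations

**Sparse Retrieval Error.** The closest works are Hu et al. (2023) and Wu et al. (2023), who formulated (1.1). Their arguments replace a difference of distances to $\xi_\mu$ by a difference of norms, which is not valid in general. Kim and Sim (2025) give an explicit bound for $1<\alpha\le2$. It contains an additive term $m$, so it does not vanish with the dense error. Kim (2026) uses (1.1) and records its extension to all pairs $\alpha>\alpha'$. Theorem 3.3 shows that this ordering fails for every such pair.

**Exact Retrieval and Capacity.** Santos et al. (2024, 2025) use margins to characterize when a pattern is stationary and to guarantee exact one-step retrieval. Ramsauer et al. (2021), Lucibello and Mézard (2024) and Hu et al. (2024) study how many random or designed patterns can be stored. Our results transfer guarantees from one model to another on a fixed memory set.

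**Techniques.** Comparing trajectories through a preserved order is the basic idea of monotone dynamical systems (Smith, 1995). Excluding a fixed point by examining a maximal coordinate ratio is a device of Krasnosel'skii (1964). Lemma B.3 uses the single-crossing criterion of Karlin and Novikoff (1963). The energy descent in Appendix B.3 is the concave-convex argument of Yuille and Rangarajan (2003).

### A.1 Limitations

Theorems 3.1 and 3.2 have content only when $h_\mu>0$. Theorem 3.2 does not bound the number of steps. The examples that make Theorem 3.3 sharp have growing dimension and small $R/m$, so better constants may hold when either is fixed.

## B Proofs of Main Text

For a vector $w=(w_\nu)\ge0$ indexed by the competitors, write

$$W=\sum_\nu w_\nu,\qquad D(w)=\frac{\sum_\nu w_\nu v_\nu}{1+W}.$$

Likewise, $Y=\sum_\nu y_\nu$ for a vector $y$. A probability vector $p$ with $p_\mu>0$ has *relative weights* $y_\nu=p_\nu/p_\mu$, and then $\Xi p=\xi_\mu+D(y)$. The relative weights of softmax at $x$ are $w_\nu=e^{-g_\nu(x)}$.

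### B.1 Proposition 3.1

*Proof.* Label a closest pair $\xi_1,\xi_2$, and let $x$ be its midpoint. Then $x\in S_1\cap S_2$. The parallelogram law gives $\|\xi_j-x\|^2\ge3R^2$ for $j\ge3$. Since the norms are equal,

$$\langle\xi_j,x\rangle<\langle\xi_1,x\rangle=\langle\xi_2,x\rangle\qquad(j\ge3).$$

Outside finitely many null events, one index $j\ge3$ has a strictly larger score than all other such indices, and it satisfies $\langle\xi_j,\xi_1-\xi_2\rangle\ne0$. Call this index $3$. Order the pair so that $\langle\xi_3,\xi_1-\xi_2\rangle>0$, and take $\mu=1$.

For large $\beta$, (2.1) gives the weights $(\frac12,\frac12,0,\dots,0)$. Thus $\epsilon_\alpha=R$.

The softmax weights satisfy $q_1=q_2$. As $\beta\to\infty$, we have $q_3\to0$ and $q_j=o(q_3)$ for $j>3$. Hence $\mathcal T_1(x)=x+q_3(\xi_3-x)+o(q_3)$. Using $\langle x,\xi_1-\xi_2\rangle=0$, we obtain

$$\epsilon_1^2=R^2-q_3\langle\xi_3,\xi_1-\xi_2\rangle+o(q_3)<R^2$$

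for large $\beta$. ∎

### B.2 Theorem 3.1 and Corollary 3.1.1

> **Outline.** Step 1 shows that entmax shrinks each relative weight at least as much as it would with two patterns. Step 2 shows that, inside the core, shrinking the relative weights enlarges every gap of the output. Step 3 iterates these two facts, and Step 4 extracts the optimal gain.

**Step 1: The two-pattern map.** Put $\sigma(L)=1/(1+e^{-L})$ and

$$G(L)=\frac{\sigma(L)^a-\sigma(-L)^a}{a},\qquad L\ge0.$$

Then

$$G'(L)=\sigma(L)^a\sigma(-L)+\sigma(-L)^a\sigma(L)=\frac{2\cosh((a-1)L/2)}{(2\cosh(L/2))^{a+1}}\in(0,1).\tag{B.1}$$

So $G$ is an increasing bijection from $[0,\infty)$ onto $[0,1/a)$, and $G(L)<L$ for $L>0$.

Define $F$ on $(0,1]$ by $F(e^{-G(L)})=e^{-L}$, and by $F(w)=0$ for $w\le e^{-1/a}$. By (2.2) and (2.3),

$$\varphi_\alpha\Big(\frac w{1+w}\Big)=\frac{F(w)}{1+F(w)}.\tag{B.2}$$

**Lemma B.1.**

1. *The ratios $F(w)/w$ and $\varphi_\alpha(\delta)/\delta$ are nondecreasing and at most $1$. In particular, $F$ is nondecreasing.*
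2. *If $a\le3$, then $\Lambda(w)=\dfrac{F(w)(1-w)}{w(1-F(w))}$ is nondecreasing on $(0,1)$.*
3. *If all gaps at $x$ are nonnegative, the entmax relative weights at $x$ satisfy $y_\nu\le F(e^{-g_\nu(x)})$.*

*Proof.* The three ratios in parts 1 and 2 are nonnegative and vanish where $F$ does. Elsewhere, parametrize by $w=e^{-G(L)}$ and $\delta=w/(1+w)$. It suffices to show that each ratio is nonincreasing in $L$.

(1) The two ratios are $e^{G(L)-L}$ and $(1+e^{G(L)})/(1+e^L)$. Both equal $1$ at $L=0$. Their logarithmic derivatives are $G'-1<0$ and $G'\sigma(G)-\sigma(L)<0$.

(2) Put $k=|a-1|$. For $u\ge0$ we have $\tanh(ku)\le\max(1,k)\tanh u$. For $0<a\le3$ we have $k\max(1,k)\le a+1$. Hence (B.1) gives

$$2(\ln G')'=k\tanh(kL/2)-(a+1)\tanh(L/2)\le0.$$

So $G$ is concave, and $G'\le G/L$. Since $\Lambda=(e^{G}-1)/(e^L-1)$,

$$\frac{d\ln\Lambda}{dL}=\frac{G'}{1-e^{-G}}-\frac1{1-e^{-L}}\le\frac1L\Big(\frac G{1-e^{-G}}-\frac L{1-e^{-L}}\Big)\le0.$$

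The last inequality holds because $u/(1-e^{-u})$ is increasing and $G\le L$.

(3) We may assume $y_\nu=e^{-L}>0$, where $L\ge0$. Since $p_\mu\le1/(1+y_\nu)$, (2.2) gives

$$g_\nu(x)=\frac{p_\mu^a(1-y_\nu^a)}a\le\frac{1-y_\nu^a}{a(1+y_\nu)^a}=G(L).$$

Therefore $F(e^{-g_\nu(x)})\ge F(e^{-G(L)})=y_\nu$. ∎

**Step 2: Monotonicity in the core.** Write $h=h_\mu$.

**Lemma B.2.** *Let $0\le y\le w$.*

1. *Let $k_\lambda\ge b$ be real numbers, and put $A(w)=\sum_\lambda w_\lambda k_\lambda/(1+W)$. If $A(w)<b$, then $A(y)\le A(w)$.*
2. *Suppose $\xi_\mu+D(w)\in C_\mu$. Then $h>0$, and for every $\nu$ we have $w_\nu<1$ and $\langle v_\nu,D(y)\rangle\le\langle v_\nu,D(w)\rangle$. In particular, $\xi_\mu+D(y)\in C_\mu$. Moreover,*
$$\|D(y)\|^2+\|D(w)-D(y)\|^2\le\|D(w)\|^2.$$
3. *If $\|D(w)\|<h$, then $(W-1)^2+2\sum_\nu w_\nu^2<2$.*

*Proof.* (1) We have

$$b-A(w)=\frac{b-\sum_\lambda w_\lambda(k_\lambda-b)}{1+W}.\tag{B.3}$$

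The numerator is positive. Passing from $w$ to $y$ does not decrease the numerator and does not increase the denominator.

(2) Fix $\nu$, and apply part 1 with $k_\lambda=\langle v_\nu,v_\lambda\rangle$ and $b=b_\nu$. This gives $\langle v_\nu,D(y)\rangle\le\langle v_\nu,D(w)\rangle$.

The numerator in (B.3) is positive, which forces $b_\nu>0$. Since $k_\nu-b_\nu\ge b_\nu$, it also forces $w_\nu<1$.

Now multiply the inequalities by $y_\nu/(1+Y)$ and sum over $\nu$. We get $\langle D(y),D(w)-D(y)\rangle\ge0$, which is the last claim.

(3) Definition 3.1 gives $\|v_\nu\|\ge2h$ and $\langle v_\nu,v_\lambda\rangle\ge h\|v_\nu\|\ge2h^2$. Hence

$$2h^2\Big(W^2+\sum_\nu w_\nu^2\Big)\le\Big\|\sum_\nu w_\nu v_\nu\Big\|^2<h^2(1+W)^2.$$

Rearranging proves the claim. ∎

**Step 3: Proof of (3.1).** Put $x_j=\mathcal T_1^{\,j}(x)$ and $x_j'=\mathcal T_\alpha^{\,j}(x)$. We show by induction on $j\le t$ that

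$$g_\nu(x'_j)\ge g_\nu(x_j)\qquad\text{for all }\nu.\tag{B.4}$$

This is trivial for $j=0$. Assume it for $j-1$, and put $w_\nu=e^{-g_\nu(x_{j-1})}$.

Since $x_j=\xi_\mu+D(w)\in C_\mu$, Lemma B.2(2) gives $w_\nu<1$ for all $\nu$. Thus all gaps at $x_{j-1}$ are positive, and so are all gaps at $x'_{j-1}$. By Lemma B.1, the entmax relative weights at $x'_{j-1}$ satisfy

$$y_\nu\le F(w_\nu)\le w_\nu.\tag{B.5}$$

As $x_j'=\xi_\mu+D(y)$, Lemma B.2(2) gives both (B.4) and (3.1) at step $j$.

**Step 4: Proof of (3.2).** Let $w,y$ be the vectors from step $j=t$. Put $\epsilon=\|D(w)\|<h$ and $\delta=\epsilon/(2h)$, and let $\nu$ maximize $w_\nu$. Define

$$V=\frac1h\Big\|\sum_\lambda w_\lambda v_\lambda\Big\|,\qquad B=V-W.$$

Taking the inner product with $v_\nu/\|v_\nu\|$ gives $V\ge2w_\nu+(W-w_\nu)$. The condition $\epsilon<h$ says that $V<1+W$. Hence $w_\nu\le B<1$, and

$$\frac\epsilon{h-\epsilon}=\frac V{1-B}\ge\frac{2w_\nu}{1-w_\nu}.$$

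Put $w_*=\delta/(1-\delta)$. Then $\epsilon/(h-\epsilon)=2w_*/(1-w_*)$, so $w_\nu\le w_*<1$.

*Case $a\le3$.* Let $c=F(w_\nu)/w_\nu\le1$. By (B.5) and Lemma B.1(1), we have $y\le cw\le w$. Two applications of Lemma B.2(2) give

$$\epsilon_\alpha^{(t)}\le\epsilon':=\|D(cw)\|\le\epsilon.$$

The function $B\mapsto c(1-B)/(1-cB)$ is nonincreasing and equals $\Lambda(w_\nu)$ at $B=w_\nu$. Together with Lemma B.1(2), this gives

$$\frac{\epsilon'}{h-\epsilon'}=\frac{cV}{1-cB}\le\Lambda(w_\nu)\frac V{1-B}\le\Lambda(w_*)\frac{2w_*}{1-w_*}=\frac{2F(w_*)}{1-F(w_*)}.$$

Solving for $\epsilon'$ and using (B.2), we obtain $\epsilon'\le2h\varphi_\alpha(\delta)$.

*Case $a>3$.* If $y_\lambda>0$, then $w_\lambda>e^{-1/3}$ by (B.5). Two such indices would give $\sum_\lambda w_\lambda^2>2e^{-2/3}>1$, contradicting Lemma B.2(3). So $y$ vanishes outside coordinate $\nu$.

Put $\delta_\nu=w_\nu/(1+w_\nu)\le\delta$. Apply Lemma B.2(2) to the vector that keeps only coordinate $\nu$ of $w$. It gives $\|v_\nu\|\delta_\nu\le\epsilon$. By (B.5), (B.2) and Lemma B.1(1),

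$$\epsilon_\alpha^{(t)}\le\|v_\nu\|\varphi_\alpha(\delta_\nu)\le\|v_\nu\|\delta_\nu\frac{\varphi_\alpha(\delta)}\delta\le2h\varphi_\alpha(\delta).$$

*Equality.* If $M=2$, then $\|v_\nu\|=2h$. A query with gap $\ln\frac{1-\delta}\delta$ has $\epsilon_1=2h\delta$ and $\epsilon_\alpha=2h\varphi_\alpha(\delta)$. Every $\delta\in(0,\frac12)$ occurs. This completes the proof of Theorem 3.1. ∎

*Proof of Corollary 3.1.1.* Here $\|v_\nu\|^2=4R^2$, $\langle v_\nu,v_\lambda\rangle=2R^2$ for $\nu\ne\lambda$, and $\langle v_\nu,\xi_\mu\rangle=-2R^2$. So $h=R$, and $C_\mu=\{x:g_\nu(x)>0\text{ for all }\nu\}$ is the open Voronoi cell.

If all $w_\nu<1$, then

$$\langle v_\nu,D(w)\rangle=2R^2\,\frac{W+w_\nu}{1+W}<2R^2.$$

Thus $\mathcal T_1(C_\mu)\subseteq C_\mu$, and Theorem 3.1 applies for every $t$. Continuity extends (3.1) to the closed cell. ∎

### B.3 Theorem 3.2 and Corollary 3.2.1

> **Outline.** We pass to limiting fixed points of both dynamics. The dense fixed point forces every gap at $\xi_\mu$ to exceed $2$. We then show that the sparse fixed point gives no weight to any competitor.

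**Step 1: Limit points.** For any $\alpha\ge1$, convexity of $\Psi_\alpha^\star$ gives

$$\mathcal H_\alpha(\mathcal T_\alpha(x))\le\mathcal H_\alpha(x)-\tfrac12\|\mathcal T_\alpha(x)-x\|^2.$$

After one step, the iterates lie in the convex hull of the patterns, where $\mathcal H_\alpha$ is bounded. Hence successive differences tend to zero, and every limit point is a fixed point.

Choose a subsequence along which $x_t\to x^*$ with $\|x^*-\xi_\mu\|<h$, and along which $x_t'\to x'$. Let $w$ be the softmax relative weights at $x^*$. Then $x^*=\xi_\mu+D(w)\in C_\mu$. Lemma B.2 gives $0<w_\nu<1$ for all $\nu$, and $W<3$.

By (B.4), $g_\nu(x')\ge g_\nu(x^*)>0$. So Lemma B.1 shows that the entmax relative weights $y$ at $x'$ satisfy $y\le w$. Since $x'$ is a fixed point, $x'=\xi_\mu+D(y)$.

**Step 2: The gaps at $\xi_\mu$.** Fix $\nu$. Put $\ell=g_\nu(x^*)=-\ln w_\nu>0$ and $\gamma=g_\nu(\xi_\mu)$. Equal norms give $\gamma=\beta\|v_\nu\|^2/2$.

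Keeping only coordinate $\nu$ of $w$ in Lemma B.2(2) gives $\langle v_\nu,D(w)\rangle\ge\|v_\nu\|^2w_\nu/(1+w_\nu)$. Therefore

$$\ell=\gamma-\beta\langle v_\nu,D(w)\rangle\le\gamma\,\frac{1-w_\nu}{1+w_\nu}=\gamma\tanh\frac\ell2<\frac{\gamma\ell}2.$$

It follows that

$$g_\nu(\xi_\mu)>2\qquad\text{for every }\nu.\tag{B.6}$$

**Step 3: The sparse limit is $\xi_\mu$.** Suppose that $y\ne0$. Choose $\nu$ maximizing $y_\nu/w_\nu$, and write the maximum as $u^2$ with $0<u\le1$. Define $\ell$ and $\gamma$ as above for this $\nu$, and put

$$g=g_\nu(x'),\qquad r=\sqrt{w_\nu},\qquad\rho=\sqrt{1+Y}.$$

Since $Y\le u^2W\le3u^2\le2u+u^2$, we have $1\le\rho\le1+u$.

Let $k_\lambda=\beta\langle v_\nu,v_\lambda-D(w)\rangle$. These numbers are positive because $x^*\in C_\mu$. They satisfy

$$\sum_\lambda w_\lambda k_\lambda=\beta\langle v_\nu,D(w)\rangle=\gamma-\ell.$$

Using $g-\ell=\beta\langle v_\nu,D(w)-D(y)\rangle$ and $y\le u^2w$, we find

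$$\rho^2(g-\ell)=(\gamma-\ell)-\sum_\lambda y_\lambda k_\lambda\ge(1-u^2)(\gamma-\ell).$$

Put $\theta=(1-u^2)/\rho^2\in[0,1)$. The last display says that $g\ge(1-\theta)\ell+\theta\gamma$. We also have $\gamma>2$, $\ell=-2\ln r>2(1-r)$, and $\theta\ge(1-u)/\rho$. Thus

$$g>2(1-r)+2\theta r\ge\frac{2(1-r)+2(1-u)r}\rho=\frac{2(1-ur)}\rho.$$

On the other hand, the entmax weights at $x'$ include $p_\mu=\rho^{-2}$ and $p_\nu=u^2r^2\rho^{-2}>0$. Since $\alpha\ge3/2$, (2.2) gives

$$g=\int_{p_\nu}^{p_\mu}s^{\alpha-2}\,ds\le\int_{p_\nu}^{p_\mu}s^{-1/2}\,ds=\frac{2(1-ur)}\rho.$$

This is a contradiction. Hence $y=0$ and $x'=\xi_\mu$.

**Step 4: Finite time.** We have $1/a\le2$. By (B.6) and (2.3), $\mathcal T_\alpha$ maps a neighborhood of $\xi_\mu$ to $\xi_\mu$. By Step 3, some $x_t'$ lies in this neighborhood. All later iterates equal $\xi_\mu$.

**Step 5: Sharpness.** Let $1<\alpha<3/2$. Take two patterns of equal norm, and choose $\beta$ so that $\gamma=\beta\|v_\nu\|^2/2$ lies in $(2,1/a)$.

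Since $\gamma>2$, the equation $\ell=\gamma\tanh(\ell/2)$ has a root $\ell>0$. The point $x=\xi_\mu+v_\nu/(1+e^\ell)$ has gap $\ell$, so it is a fixed point of $\mathcal T_1$. Its distance from $\xi_\mu$ is less than $h=\|v_\nu\|/2$, so the hypotheses hold. However, $\gamma<1/a$, and (2.3) gives $\mathcal T_\alpha(\xi_\mu)\ne\xi_\mu$. ∎

*Proof of Corollary 3.2.1.* For part 1, apply Theorem 3.2 with the dense fixed point as the query. For part 2, apply it to each point of the invariant ball. ∎

### B.4 Theorem 3.3

> **Outline.** Step 1 orders the target weights and the mean scores at two sparsity levels. Steps 2 and 3 combine this order with the separation of the patterns. Step 4 constructs extremal examples.

Rescaling the patterns, the query and $\beta$, we may assume $m=1$. Let $p$ and $q$ be the weight vectors for $\alpha$ and $\alpha'$ at $z=\beta\Xi^{\mathsf T}x$. Since $x\in S_\mu$ and the norms are equal, $z_\mu$ is a largest score.

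**Step 1: Single crossing.**

**Lemma B.3.** *We have $p_\mu\ge q_\mu$ and $\langle p,z\rangle\ge\langle q,z\rangle$.*

*Proof.* Suppose that $z_i\ge z_j$ and $p_j>q_j$. By (2.2),

$$\int_{q_j}^{q_i}u^{\alpha'-2}du\le z_i-z_j=\int_{p_j}^{p_i}u^{\alpha-2}du\le\int_{p_j}^{p_i}u^{\alpha'-2}du.$$

If $p_i\le q_i$, the last integral would be strictly smaller than the first. So $p_i>q_i$.

Therefore, unless $p=q$, the set $\{i:p_i>q_i\}$ is nonempty and has the form $\{i:z_i\ge c\}$. It contains $\mu$, and

$$\langle p-q,z\rangle=\sum_{i=1}^M(p_i-q_i)(z_i-c)\ge0.\qquad∎$$

**Step 2: Proof of (3.3).** Put $\delta=1-p_\mu$. We may assume $\delta>0$, since otherwise $\epsilon_\alpha=0$. Define

$$E_p=\sum_\nu p_\nu v_\nu,\qquad n_p=-\langle E_p,\xi_\mu\rangle=\tfrac12\sum_\nu p_\nu\|v_\nu\|^2,$$

and define $E_q,n_q$ in the same way. By Lemma B.3,

$$\epsilon_{\alpha'}=\|E_q\|\ge n_q\ge2R^2(1-q_\mu)\ge2R^2\delta.\tag{B.7}$$

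Let $\tilde x$ be the orthogonal projection of $\xi_\mu$ onto the span of $x$. Since $\langle x,\xi_\mu\rangle\ge1-R\ge0$, it is a nonnegative multiple of $x$. Also, $\|\tilde x\|\le1$ and $\|\xi_\mu-\tilde x\|\le R$. Lemma B.3 now gives

$$n_p\le-\langle E_p,\tilde x\rangle+R\epsilon_\alpha\le-\langle E_q,\tilde x\rangle+R\epsilon_\alpha\le\epsilon_{\alpha'}+R\epsilon_\alpha.\tag{B.8}$$

Since $p_\nu\le p_\mu$, we have $\sum_\nu p_\nu^2\le\delta(1-\delta)$. Using the separation $\|v_\nu-v_\lambda\|\ge2R$ for $\nu\ne\lambda$, we get

$$\epsilon_\alpha^2=\delta\sum_\nu p_\nu\|v_\nu\|^2-\tfrac12\sum_{\nu,\lambda}p_\nu p_\lambda\|v_\nu-v_\lambda\|^2\le2\delta n_p-2R^2\delta(2\delta-1).\tag{B.9}$$

Set $K=\epsilon_\alpha/\sqrt{\epsilon_{\alpha'}}$ and $r=R/\sqrt{\epsilon_{\alpha'}}$. By (B.7), $r\le(2\delta)^{-1/2}$. Combining (B.8) and (B.9),

$$K^2\le2\delta+2\delta Kr-2\delta(2\delta-1)r^2.$$

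If $K<\sqrt2$, then (3.3) holds. Otherwise, the right side is nondecreasing in $r$ on $[0,(2\delta)^{-1/2}]$, because $2(2\delta-1)r\le\sqrt2$ on that interval. Evaluating at the right endpoint gives

$$K^2\le1+K\sqrt{2\delta}\le1+\sqrt2K.$$

Thus $K\le(1+\sqrt3)/\sqrt2$, that is, $K^2\le2+\sqrt3$.

**Step 3: Proof of (3.4) and of exactness.** Take $\alpha'=1$. If $\epsilon_1\ge2R^2$, then (3.3) gives

$$\epsilon_\alpha^2\le\frac{2+\sqrt3}{2}\,\frac{\epsilon_1^2}{R^2},$$

which is (3.4).

If $\epsilon_1<2R^2$, then $n_q<2R^2$. By Lemma B.1, the relative weights of $p$ are at most those of $q$. Lemma B.2(1), with $k_\lambda=\|v_\lambda\|^2/2$ and $b=2R^2$, gives $n_p\le n_q$. Since $\|v_\nu\|\ge2R$,

$$\epsilon_\alpha\le\sum_\nu p_\nu\|v_\nu\|\le\frac{n_p}R\le\frac{\epsilon_1}R.$$

So (3.4) holds in this case too.

Finally, suppose $\epsilon_1\le2R^2/(1+e^{1/a})$. By (B.7), $(1-q_\mu)/q_\mu\le e^{-1/a}$. All gaps are then at least $1/a$, and (2.3) gives $\epsilon_\alpha=0$.

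**Step 4: Sharpness.** We build two groups of competitors. The first attracts the sparse model and has its mean at distance of order $R$ from the target. The second is much larger, attracts the denser model, and has its mean at distance about $2R^2$.

Fix $k\in(2,1+\sqrt3)$ and $\gamma\in(\frac{k^2}2-k+1,\,2)$. Let $u_0,u_1,f_1,\dots,f_N,f'_1,\dots,f'_{N'}$ be orthonormal. For small $R>0$, put

$$s=1-2R^2,\qquad n=(k+\gamma)R^2,\qquad c=(1-n)u_0+kRu_1.$$

Then $\|c\|^2=1-(2k+2\gamma-k^2)R^2+n^2$, and $2k+2\gamma-k^2>2$. So for all sufficiently small $R$, we have $\|c\|^2\le s$ and $0\le1-n\le s$. Fix such an $R$, and take the unit patterns

$$\xi_\mu=u_0,\qquad A_i=c+\sqrt{1-\|c\|^2}\,f_i,\qquad B_j=su_0+\sqrt{1-s^2}\,f'_j.$$

Their pairwise inner products take the values $1-n$, $s$, $\|c\|^2$, $s^2$ and $s(1-n)$. The largest is $s$, so the minimum distance is exactly $2R$.

At the query $x=u_0+Ru_1\in S_\mu$,

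$$\langle\xi_\mu,x\rangle=1,\qquad\langle A_i,x\rangle=1-\gamma R^2,\qquad\langle B_j,x\rangle=s.$$

Choose $\beta$, independently of $N'$, so that

$$(a\beta R^2)^{1/a}\big(2^{1/a}+N(2-\gamma)^{1/a}\big)=1.$$

Then the threshold in (2.1) is $\tau=\beta s$. The vector $p$ gives no weight to any $B_j$, and

$$p_\mu=\frac1{1+N(1-\gamma/2)^{1/a}}\longrightarrow0\qquad(N\to\infty).$$

The average of the $A_i$ is within $N^{-1/2}$ of $c$. Hence

$$\epsilon_\alpha\ge kR-2p_\mu-N^{-1/2}.\tag{B.10}$$

Let $\omega$ be the total weight that $q$ gives to $\xi_\mu$ and the $A_i$. The average of the $B_j$ is within $(N')^{-1/2}$ of $su_0$. Hence

$$\epsilon_{\alpha'}\le2R^2+2\omega+(N')^{-1/2}.\tag{B.11}$$

If $\alpha'=1$, then $\omega\to0$ as $N'\to\infty$.

Now suppose $a':=\alpha'-1>0$. Each $B_j$ has $q$-weight at most $1/N'$. For every index $i$ outside that group, (2.2) gives

$$q_i^{a'}\le(N')^{-a'}+a'(z_i-\beta s)\le(N')^{-a'}+p_i^a.$$

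Therefore

$$\limsup_{N'\to\infty}\omega\le\sum_ip_i^{a/a'}\le p_\mu^{a/a'-1},$$

and the right side tends to $0$ as $N\to\infty$.

In both cases, choose $N$ large and then $N'$ large. By (B.10) and (B.11), for every $\eta>0$ there is an instance with

$$\epsilon_\alpha\ge(1-\eta)kR,\qquad\epsilon_{\alpha'}\le2(1+\eta)R^2.$$

So any valid constant in (3.3) is at least $k^2/2$, and any valid constant in (3.4) is at least $k/2$. Letting $k\uparrow1+\sqrt3$ shows that both constants are optimal. Letting $R\downarrow0$ rules out every exponent $\theta>\frac12$. ∎

### B.5 Proposition 3.2

*Proof.* Rescale so that $m=1$. For a uniform unit vector $\xi$ and a fixed unit vector $u$, we have $\Pr(\langle\xi,u\rangle\ge s)\le e^{-ds^2/2}$ (Ball, 1997, Lemma 2.2). By a union bound, all inner products between distinct patterns lie in $[-s,s]$ with probability at least $1-M^2e^{-ds^2/2}\ge1-\eta$. We work on this event.

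(1) We have $b_\nu\ge1-3s$. Both $\|v_\nu\|$ and $2R$ are at most $\sqrt{2+2s}$. Hence

$$\frac{h_\mu}R\ge\frac{1-3s}{1+s}\ge1-4s.$$

(2) For any probability vector $p$, the vector $\zeta=p-\mathbf e_\mu$ satisfies $\|\zeta\|_1=2|\zeta_\mu|\le2\|\zeta\|$. Therefore

$$\big|\,\|\Xi\zeta\|^2-\|\zeta\|^2\big|\le s\big(\|\zeta\|_1^2-\|\zeta\|^2\big)\le3s\|\zeta\|^2.$$

Let $p$ and $q$ be the entmax and softmax weights at $x$. Apply Corollary 3.1.1 to the patterns $\mathbf e_1,\dots,\mathbf e_M$ and the query $\Xi^{\mathsf T}x$, whose $\mu$-th coordinate is largest. It gives $\|p-\mathbf e_\mu\|\le\|q-\mathbf e_\mu\|$. We conclude that

$$\epsilon_\alpha^2\le(1+3s)\|p-\mathbf e_\mu\|^2\le(1+3s)\|q-\mathbf e_\mu\|^2\le\frac{1+3s}{1-3s}\,\epsilon_1^2.\qquad∎$$
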